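# Steering Several Follow-the-Regularized-Leader Learners: An Exact Criterion for Zero-Sum Networks and Undecidability in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player in a finite game can use its mixed strategy to steer opponents who learn by continuous-time follow-the-regularized-leader (FTRL). Zhang, Du and Dong characterized controllability for one learner and gave sufficient conditions for several. We study how far an exact characterization extends when the regularizers are steep, meaning that play always stays fully mixed.

For any number of learners in a zero-sum network with analytic regularizers, controllability holds if and only if there is a fully mixed neutralizing profile and a Lie rank condition is satisfied. For almost every choice of weighted entropies, and for replicator learners with almost every choice of payoffs, this reduces to a polynomial-time test on the payoffs. In contrast, if the controller's action selects which zero-sum game two learners play, then controllability is undecidable. This holds with fixed numbers of actions and for any steep permutation-invariant regularizers. The one-learner criterion therefore has no computable extension to all games with two learners.

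## I. Introduction

An FTRL learner chooses its strategy as a fixed function of its cumulative payoffs. Another player who knows this function can predict the learner's response to any course of play. Its own mixed strategy then becomes a control input, and one can ask whether it can move the learners between any two fully mixed profiles.

Zhang, Du and Dong [1] introduced this controllability problem and solved it for one learner. The system is controllable exactly when a fully mixed controller strategy makes the learner indifferent and the projected payoff matrix has full rank. For several learners they obtained two sufficient conditions. One needs a fully mixed strategy that freezes all learners at every state, and the other needs periodic motion under the uniform strategy. Both need the control fields to be bracket generating without help from the drift. They did not obtain a necessary and sufficient condition for several learners.

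We make three contributions, all for steep regularizers (Assumption 1).

1. **An exact criterion for any number of learners.** Suppose that interactions are pairwise, that those between learners are zero-sum, and that the regularizers are analytic. Then controllability is equivalent to the existence of a fully mixed neutralizing *profile* together with a Lie rank condition that includes the drift (Theorem 1). For replicator learners with rational data, the criterion is decidable.

2. **A criterion on the payoffs alone.** In the same games, a neutralizing profile and a linear-algebraic rank condition are always necessary. They are sufficient in every such game for almost every choice of weighted entropies, and for replicator learners with almost every choice of payoffs on any graph (Theorem 2). For example, two controller actions suffice to steer a chain of arbitrarily many learners.

3. **Undecidability for two learners.** Suppose that each controller action selects a zero-sum game between two learners with permutation-invariant regularizers, as in the Regulated Matching Pennies example of [1]. Then no algorithm decides controllability, even with fixed numbers of actions (Theorem 3).

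## II. Related Works

### A. Learning in Zero-Sum Networks

Piliouras and Shamma [2] proved recurrence of replicator dynamics in zero-sum networks with a fully mixed equilibrium. Mertikopoulos, Papadimitriou and Piliouras [3] extended this to FTRL. We use their conserved quantity and volume argument.

### B. Optimizing Against Learners

Deng, Schneider and Sivan [4] expressed optimal play against a mean-based learner as a control problem on cumulative payoffs. Finite-horizon payoff maximization is NP-hard [5], [6]. Like the reduction in [6], ours stores information in scores and pays a reward only when a designated action leads. Our question has no time horizon and concerns all pairs of states.

### C. Game Dynamics and Geometric Control

The closest work is [1], from which we take the model, the dual coordinates and the separation argument for necessity. Raju and Krishnaprasad [7] gave earlier sufficient conditions for replicator control systems. The sufficiency half of Theorem 1 combines [3] with the classical theorem on recurrent drifts [8], [9]. Theorem 2 exploits the tails of the choice map, an idea that Sontag and Sussmann [10] used for recurrent neural networks.

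### D. Undecidability in Dynamics and Control

Piecewise-constant flows [11] and replicator dynamics [12] can simulate Turing machines. Shevchenko, Liu and Liu [13] prove that global asymptotic stability of homogeneous polynomial fields is undecidable. They also report a companion result of Liu and Shevchenko on global controllability of polynomial systems. Embedding such a system as a proper invariant submanifold of a game would not give Theorem 3, since that submanifold already rules out controllability. We reduce directly from probabilistic automata [14], [15], after a normalization based on Turakainen [16] and Blondel and Tsitsiklis [17].

## III. Notation

We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex in $\mathbb R^n$, and $S^\circ$ for the relative interior of $S$. The all-ones vector is $\mathbf 1$, the coordinate vectors are $e_a$, and $\oplus$ denotes concatenation. Vector inequalities are entrywise, and $t^+=\max(t,0)$. The derivative in direction $v$ is $\partial_v$. For matrices $M_\sigma$ and a word $w=\sigma_1\cdots\sigma_k$, we put $M_w=M_{\sigma_k}\cdots M_{\sigma_1}$. The empty word gives the identity.

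## IV. Preliminaries

### A. Continuous-Time FTRL

A learner with $n$ actions keeps a score vector $y\in\mathbb R^n$, whose derivative is its current payoff vector. It plays
$$Q(y)=\arg\max_{x\in\Delta_n}\{\langle x,y\rangle-h(x)\}.$$

**Assumption 1.** Each regularizer $h$ is continuous and strictly convex on $\Delta_n$. On $\Delta_n^\circ$ it is smooth, with positive definite Hessian along the simplex. It is also *steep*: $Q(y)\in\Delta_n^\circ$ for all $y$.

This assumption is in force throughout. The map $Q$ is unchanged when a multiple of $\mathbf 1$ is added to $y$. By [1, Lemma 1] and steepness, it restricts to a diffeomorphism from $\mathbf 1^\perp$ onto $\Delta_n^\circ$, whose inverse is the gradient of $h$ along the simplex. Hence $Q$ is real-analytic if $h$ is real-analytic on $\Delta_n^\circ$.

We call $h$ *symmetric* if it is invariant under permutations of the actions. A *weighted entropy* is
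$$h(x)=\sum_a\gamma_a^{-1}x_a\log x_a,\qquad \gamma_a>0.$$
It satisfies Assumption 1 and is analytic on $\Delta_n^\circ$. Its choice map is
$$Q_a(y)=\exp\big(\gamma_a(y_a-\mu)-1\big),\tag{1}$$
where $\mu$ is the unique number for which the entries sum to one. Equal weights $\gamma_a=\gamma$ give a *replicator learner* with rate $\gamma$.

**Lemma 1.** Let $x=Q(y)$ and $\Omega\ge\max h-\min h$.

(a) If $\Gamma>0$ and $y_a\ge y_b+\Gamma$ for all $b\ne a$, then $1-x_a\le\Omega/\Gamma$.

(b) If $h$ is symmetric and $x_a>x_b$, then $y_a>y_b$.

*Proof.* Comparing the objective at $x$ and at $e_a$ gives $\Gamma(1-x_a)\le y_a-\langle x,y\rangle\le h(e_a)-h(x)$. For (b), exchanging $x_a$ and $x_b$ preserves $h$ and strictly lowers the objective. Thus $(x_a-x_b)(y_a-y_b)>0$. ∎

### B. Geometric Control

Controls are piecewise constant with finitely many switches. A system is *controllable* if each state can be steered to each other state in finite time. For a family $\mathcal F$ of vector fields, $\mathrm{Lie}_z(\mathcal F)$ is the span at $z$ of its members and their iterated brackets. We use two classical results.

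**Proposition 1** (Analytic orbit theorem [9, Ch. 5]). A family $\mathcal F$ of analytic vector fields on $\mathbb R^d$ partitions the space into connected immersed submanifolds, called orbits, that are invariant under the flows of $\mathcal F$. The tangent space at $z$ of the orbit through $z$ is $\mathrm{Lie}_z(\mathcal F)$.

**Proposition 2** (Recurrent drift [8], [9, Ch. 8]). Let $X_0,\dots,X_r$ be bounded smooth fields on $\mathbb R^d$ whose Lie algebra has full rank everywhere. Suppose that the recurrent points of $X_0$ are dense. Then $\dot z=X_0+\sum_{k=1}^r c_kX_k$ is controllable, with $c$ restricted to any given neighborhood of the origin.

### C. Probabilistic Automata

**Proposition 3** (Hirvensalo [14], with the dimension given in [15, Theorem 6]). No algorithm decides, given column-stochastic matrices $S_1,S_2\in\mathbb Q^{20\times20}$, whether some word $w$ satisfies $e_1^\top S_we_2>1/20$.

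We call $(S_1,S_2)$ *accepting* if such a word exists.

## V. Problem Formulation

### A. The Control System

There are $N$ learners and one controller. Learner $i$ has $n_i\ge2$ actions, regularizer $h_i$ and choice map $Q_i$. The controller has $m\ge2$ actions, and its own payoff plays no role. Put
$$\mathcal X=\prod_i\Delta_{n_i},\qquad H_i=\mathbf 1^\perp\subset\mathbb R^{n_i},\qquad H=\prod_iH_i,\qquad Q=\bigoplus_iQ_i,$$
and let $P_H$ be the orthogonal projection onto $H$. For $R\subseteq[N]$, let $H_R$ consist of the vectors in $H$ whose blocks outside $R$ vanish.

If the learners play $x$ and the controller plays $u$, the stacked payoff vector is $A(x)u$. The projected scores $z=P_Hy$ obey
$$\dot z=f_u(z):=P_HA(Q(z))u,\qquad z\in H,\quad u\in\Delta_m.\tag{2}$$
These fields are smooth and bounded. Since $Q:H\to\mathcal X^\circ$ is a diffeomorphism, controllability of the strategies on $\mathcal X^\circ$ is the same as controllability of (2). We write $\mathcal F=\{f_u:u\in\Delta_m\}$.

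### B. Zero-Sum Network Games

A *zero-sum network game* is one in which
$$A(x)u=Gx+Bu,\qquad G^\top=-G,\qquad G_{ii}=0.$$
The block $G_{ij}$ is learner $i$'s payoff matrix against learner $j$. The block $B_i$ is its payoff matrix against the controller and is arbitrary. Every game with one learner has this form, with $G=0$.

### C. Regulated Zero-Sum Games

A *regulated zero-sum game* has two learners and is given by matrices $Z_1,\dots,Z_m$. Under controller action $k$, the learners' payoff vectors are $Z_kx_2$ and $-Z_k^\top x_1$. Here the controller changes the interaction between the learners, whereas in a network game it adds payoffs to a fixed interaction.

## VI. Main Results

### A. An Exact Criterion for Zero-Sum Networks

The uniformly neutralizing strategies of [1] make the learners indifferent at every state. We need indifference at only one state.

**Definition 1** (Neutralizing profile). A pair $(x^*,u^*)\in\mathcal X\times\Delta_m$ is *neutralizing* if $P_H(Gx^*+Bu^*)=0$. It is *fully mixed* if it lies in $\mathcal X^\circ\times\Delta_m^\circ$.

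**Theorem 1** (Controllability of zero-sum networks). In a zero-sum network game with regularizers that are analytic on the open simplices, system (2) is controllable if and only if

1) there is a fully mixed neutralizing profile, and
2) $\mathrm{Lie}_z(\mathcal F)=H$ for every $z\in H$.

Analyticity is needed only for the necessity of 2).

For $N=1$ the fields are constant, and 2) says that $\operatorname{rank}(P_HB)=n_1-1$. We recover [1, Theorem 1] for steep regularizers. That theorem also allows regularizers that are not steep, but Section VII shows that steepness cannot be dropped for two learners.

*Proof.*

*Step 1: Necessity of 1).* Let $C$ be the image of $\mathcal X\times\Delta_m$ under $(x,u)\mapsto P_H(Gx+Bu)$. A linear map sends the relative interior of a convex set onto the relative interior of its image. So if 1) fails, then $0\notin C^\circ$, and some nonzero $\lambda\in H$ satisfies $\langle\lambda,c\rangle\ge0$ for all $c\in C$. Then $\langle\lambda,z\rangle$ never decreases, and $z-\lambda$ cannot be reached from $z$.

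*Step 2: Necessity of 2).* A controllable system has a single orbit, namely $H$. Proposition 1 gives 2).

*Step 3: Sufficiency.* Let $(x^*,u^*)$ be as in 1), so that $f_{u^*}(z)=P_HG(Q(z)-x^*)$. Following [3], define
$$F(z)=\max_{x\in\mathcal X}\Big\{\langle x-x^*,z\rangle-\sum_ih_i(x_i)\Big\}.$$
The maximizer is unique, so $\nabla F(z)=Q(z)-x^*\in H$. Since $G$ is skew-symmetric, $F$ is constant along $f_{u^*}$. Its sublevel sets are compact, because $\mathcal X-x^*$ contains a ball of $H$ about the origin and the $h_i$ are bounded.

The $i$th block of $f_{u^*}$ does not depend on $z_i$, so the flow preserves volume. Poincaré's recurrence theorem, applied to each sublevel set, shows that recurrent points are dense.

Now write $u=u^*+\sum_{k<m}c_k(e_k-e_m)$. As $u^*$ is fully mixed, $c$ ranges over a neighborhood of the origin. The fields $f_{u^*}$ and $f_{e_k}-f_{e_m}$ have the same linear span as $\mathcal F$. Proposition 2 therefore applies. ∎

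**Corollary 1.** Controllability is decidable for zero-sum network games with rational payoffs and replicator learners with rational rates.

*Proof.* Condition 1) is checked by linear programming. For 2) we use the standard Noetherian argument. In affine coordinates on $\mathcal X^\circ$, the pure controller actions give polynomial fields $X_1,\dots,X_m$ with rational coefficients. Let $\mathcal M_l$ be the $\mathbb Q[x]$-module generated by their brackets of length at most $l$. This chain stabilizes, and Gröbner bases find an $l$ with $\mathcal M_{l+1}=\mathcal M_l$. The Leibniz rule then gives $[X_k,\mathcal M_l]\subseteq\mathcal M_l$, so $\mathcal M_l$ contains all brackets. Condition 2) now says that a known polynomial matrix has full rank on $\mathcal X^\circ$, which is decidable by Tarski's theorem. ∎

### B. A Criterion on the Payoffs Alone

Condition 2) involves the regularizers and every state. To replace it, we track how the controller's influence spreads through the network. Define
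$$V_0=P_HB(\mathbf 1^\perp),\qquad R_k=\{i:v_i\ne0\text{ for some }v\in V_k\},\qquad V_{k+1}=V_0+P_HG(H_{R_k}).$$
Both sequences increase. If $R_0$ is empty, they are constant. Otherwise $R_k$ gains a learner at each step until it stops changing. In either case $V_{N+1}=V_N$.

An *interaction graph* has the learners and the controller as vertices. Payoffs on the graph are obtained by choosing the blocks $G_{ij}$, $i<j$, and $B_i$ freely on its edges and setting them to zero elsewhere.

**Theorem 2** (Payoff criterion). For zero-sum network games, consider condition 1) of Theorem 1 and

2′) $V_N=H$.

(a) For all regularizers satisfying Assumption 1, conditions 1) and 2′) are necessary for controllability.

(b) For each game, they are sufficient if the learners use weighted entropies whose weights $(\gamma_{ia})$ lie outside a Lebesgue null set.

(c) For each choice of weighted entropies and each interaction graph, they are sufficient for all payoffs on that graph outside a Lebesgue null set.

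In particular, such a game is controllable for some regularizers satisfying Assumption 1 if and only if 1) and 2′) hold. For rational payoffs this can be checked in polynomial time, since each $V_k$ is spanned by projected differences of columns of $B$ and $G$.

The proof rests on the fact that moving the scores along a single line can move the strategies in many independent directions. For $v\in H$, put
$$r_{ia}(v)=\gamma_{ia}\big(\max_bv_{ib}-v_{ia}\big).$$
Call $v$ *nonresonant* if the nonzero members of the indexed family $(r_{ia}(v))$ are linearly independent over $\mathbb Q$, and the same holds for $-v$.

**Lemma 2.** Suppose the learners use weighted entropies. Let $v$ be nonresonant and $R=\{i:v_i\ne0\}$. Then for every $z\in H$,
$$\operatorname{span}\{\partial_v^jQ(z):j\ge1\}=H_R.$$

*Proof.* The span lies in $H_R$. Let $\lambda\in H_R$ be orthogonal to it, and put $\vartheta(y)=\langle\lambda,Q(y)\rangle$. By analyticity, $\vartheta(z+tv)$ is constant in $t$.

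Let $J=\{(i,a):r_{ia}(v)>0\}$, and let $E$ be the affine space of score vectors that agree with $z$ outside $J$. On $E$ use the coordinates $\xi_{ia}=\exp(\gamma_{ia}(y_{ia}-z_{ia}))$, $(i,a)\in J$. By (1),
$$Q_{ia}(y)=\xi_{ia}\exp\big(\gamma_{ia}(z_{ia}-\mu_i)-1\big),$$
where $\xi_{ia}$ is read as $1$ outside $J$. Every learner has an action outside $J$. At $\xi=0$, the equation $\sum_aQ_{ia}=1$ therefore has a unique root $\mu_i$, and this root is simple. By the implicit function theorem, $\vartheta|_E$ equals a convergent power series $\sum_\nu c_\nu\xi^\nu$ for small $\xi$.

Subtracting $t\max_bv_{ib}$ from each entry of block $i$ moves $z+tv$ to the point of $E$ with $\xi_{ia}=e^{-tr_{ia}(v)}$, without changing $Q$. So for large $t$,
$$\vartheta(z+tv)=\sum_\nu c_\nu e^{-t\langle\nu,r(v)\rangle}.$$
The series converges absolutely. Its exponents are distinct by nonresonance, and only finitely many lie below any bound. If some $c_\nu$ with $\nu\ne0$ were nonzero, the slowest such term would dominate the other nonconstant terms, contradicting constancy. Thus $\vartheta$ is constant on an open subset of $E$, and hence on $E$.

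It follows that $\partial\vartheta/\partial y_{ia}(z)=0$ whenever $a$ does not maximize $v_i$. The same argument for $-v$ covers the actions that do not minimize $v_i$. For $i\in R$, no action does both, so $DQ_i(z_i)^\top\lambda_i=0$. The image of $DQ_i(z_i)$ is $H_i$, so $\lambda_i=0$. ∎

*Proof of Theorem 2.*

*Step 1: Necessity.* Theorem 1 gives 1). Let $Q(z^*)=x^*$. For $z\in z^*+V_N$ we have $Q(z)-x^*\in H_{R_N}$, and so
$$f_u(z)=P_HG(Q(z)-x^*)+P_HB(u-u^*)\in V_{N+1}=V_N.$$
Thus $z^*+V_N$ is invariant, and controllability forces $V_N=H$.

*Step 2: Sufficiency under nonresonance.* Suppose that

(∗) for each $k<N$, some nonresonant $v\in V_k$ has $v_i\ne0$ for all $i\in R_k$.

We show by induction that $V_k\subseteq\mathrm{Lie}_z(\mathcal F)$ for all $z$ and $k\le N$. The case $k=0$ follows from $f_u-f_{u'}=P_HB(u-u')$.

Assume the claim for $k$, and take $v$ from (∗). By Proposition 1, the constant field $v$ is tangent to every orbit. So are its iterated brackets with $f_u$, which are the fields $P_HG\,\partial_v^jQ$. Lemma 2 gives $P_HG(H_{R_k})\subseteq\mathrm{Lie}_z(\mathcal F)$, completing the induction. Under (∗), condition 2′) therefore implies 2), and Theorem 1 applies.

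*Step 3: Part (b).* The spaces $V_k$ do not depend on the weights. Fix $v\in V_k$ with $v_i\ne0$ for all $i\in R_k$; such a vector exists because $V_k$ is not a finite union of proper subspaces. Each nontrivial rational relation among the nonzero $r_{ia}(v)$, or among the nonzero $r_{ia}(-v)$, confines the weights to a hyperplane. There are countably many such relations, so (∗) holds for almost all weights.

*Step 4: Part (c).* Let $E_k$ be the set of learners within graph distance $k+1$ of the controller, with $E_{-1}=\emptyset$. Always $R_k\subseteq E_k$. Writing $G_{\cdot j}$ for the $j$th block column, put
$$v^k=P_H\Big(B(e_1-e_2)+\sum_{j\in E_{k-1}}G_{\cdot j}(e_1-e_2)\Big).$$
The linear map from payoffs to $v^k$ is onto $H_{E_k}$. To see this, give each learner in $E_k$ an edge to a neighbor closer to the controller. The payoffs on that edge change the learner's block arbitrarily and affect no other block except possibly the neighbor's. The blocks can thus be prescribed in order of decreasing distance.

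Almost every vector of $H_{E_k}$ has distinct entries within each block in $E_k$. Once the maximizing actions are fixed, the nonzero $r_{ia}$ are linear coordinates on $H_{E_k}$, so almost every vector is also nonresonant. Hence, for almost all payoffs, every $v^k$ has both properties. Induction on $k$ gives $v^k\in V_k$ and $R_k=E_k$, which proves (∗). ∎

### C. Undecidability for Two Learners

We now show that Corollary 1 has no counterpart for regulated games.

**Theorem 3** (Undecidability). Fix two symmetric regularizers on $\Delta_{128}$ that satisfy Assumption 1. No algorithm decides whether (2) is controllable, given a regulated zero-sum game with rational payoffs, $128$ actions per learner and $2022$ controller actions. This remains true when the game is promised to have the following properties.

1) The differences $f_u(z)-f_{u'}(z)$ span $H$ at every $z$, and $f_u\equiv0$ for some $u\in\Delta_m$.
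2) Either the system is controllable, or a fixed nonempty open set of profiles cannot be entered from the uniform profile.

By 1), these games satisfy the hypotheses of [1, Theorem 2], except that the uniformly neutralizing strategy need not be fully mixed. By 2), approximate controllability is undecidable as well.

In the construction, the scores hold a vector and a scalar *credit*. The controller can change the stored scores at will by spending credit, so the issue is whether it can earn credit. It can buy a vector, pass it back and forth between the learners while multiplying it by given matrices, and sell the result. This will be profitable exactly when the automaton is accepting.

We first prepare the matrices. Call a vector *ordered* if its entries are nonnegative and nonincreasing. For the rest of this section, $n=21$.

**Lemma 3.** From $(S_1,S_2)$ one can compute an ordered probability vector $\alpha\in\mathbb Q^n$ and matrices $M_1,M_2,M_3\in\mathbb Q^{n\times n}$, whose columns are ordered and have sums in $[\frac12,2]$, with the following properties.

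(a) If $(S_1,S_2)$ is accepting, then $M_w\alpha=\theta\alpha$ for some word $w$ and some $\theta>1$.

(b) Otherwise, there is a function $W:\mathbb R^n_{\ge0}\to\mathbb R$, $2$-Lipschitz for $\|\cdot\|_1$ and with $W(0)=0$, such that for all $p,q\ge0$ and $\sigma\in[3]$,
$$W(M_\sigma p)\le W(p),\qquad W(p+q)\ge W(p)+\tfrac12\|q\|_1.\tag{3}$$

*Proof.* We perturb a rank-one matrix as in [16] and add a restart matrix as in [17]. Fix a rational probability vector $c$ with strictly decreasing positive entries. Let $K$ be a rational matrix whose first column is $c$ and whose other columns form a basis of $\mathbf 1^\perp$. The first row of $K^{-1}$ is then $\mathbf 1^\top$. For $\eta>0$ and $\sigma=1,2$, put
$$M_\sigma=K\operatorname{diag}(1,\eta S_\sigma)K^{-1},\qquad \alpha=K(1\oplus\eta e_2),\qquad \ell^\top=\big(1\oplus\eta(e_1-\tfrac1{20}\mathbf 1)\big)^\top K^{-1}.$$
The entries of $\alpha$, and those of each column of $M_\sigma$, sum to one. As $\eta\to0$, we have $M_\sigma\to c\mathbf 1^\top$, $\alpha\to c$ and $\ell\to\mathbf 1$. Repeated halving thus finds a rational $\eta$ for which $\alpha$ and these columns are ordered and $\ell\in[\frac12,2]^n$. Set $M_3=\alpha\ell^\top$.

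For every word $w$ over $\{1,2\}$,
$$\ell^\top M_w\alpha=1+\eta^{|w|+2}\big(e_1^\top S_we_2-\tfrac1{20}\big).$$
Since $M_3M_w\alpha=(\ell^\top M_w\alpha)\alpha$, this gives (a).

For (b), let $W(p)=\sup_w\ell^\top M_wp$, with $w$ ranging over words in $\{1,2\}$. Every row vector $\ell^\top M_w$ has entries in $[\frac12,2]$. This gives the Lipschitz bound and the second inequality in (3). The first inequality is immediate for $\sigma=1,2$. Finally, $W(\alpha)\le1$, so $W(M_3p)=(\ell^\top p)W(\alpha)\le\ell^\top p\le W(p)$. ∎

**The learners' actions.** A *layer* is a pair $\phi=(\kappa,\sigma)\in\mathbb Z_4\times[3]$. It is owned by learner 1 if $\kappa$ is odd and by learner 2 if $\kappa$ is even. We write $M_\phi=M_\sigma$. There is an *arc* $(\kappa,\sigma)\to(\kappa+1,\sigma')$ for all $\kappa,\sigma,\sigma'$. Each of the 36 arcs joins layers with different owners, and no arc is the reverse of another.

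Learner $i$ has *storage actions* $(\phi,j)$, $j\in[n]$, for each of its six layers. It also has two *ledger actions* $i^+$ and $i^-$, giving $6n+2=128$ actions in all.

Let $y^{\rm st}$ denote the storage part of a joint score vector $y$. Let $[p]_\phi$ be the score vector that equals $p$ on layer $\phi$ and is zero elsewhere. Define the credit $s$ and the vectors $\omega_i$ by
$$s(y)=\sum_{i=1}^2(y_{i^+}-y_{i^-}),\qquad \omega_i=\tfrac12(e_{i^+}-e_{i^-}).$$
Thus $s(\omega_i)=1$. We identify a vector in one learner's block with its extension by zero.

**The controller's actions.** Each action has a nominal velocity $v=v_1\oplus v_2$. Put $\varepsilon=1/(200n^2)$ and $\chi_j=e_1+\dots+e_j\in\mathbb R^n$.

There are 510 *plain moves*. Their velocities are
$$\pm e_a-\omega_1\ \ (a\text{ a storage action}),\qquad \pm(e_{i^+}+e_{i^-})\ \ (i=1,2),\qquad \pm(\omega_1-\omega_2),\tag{4}$$
and their payoff matrices are $Z=v_1\mathbf 1^\top-\mathbf 1v_2^\top$.

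There are 1512 *guarded moves*, one for each arc $\phi\to\psi$, index $j\in[n]$ and bit $\tau\in\{0,1\}$. The velocity is
$$v=-[\chi_j]_\phi+\tau[M_\psi\chi_j]_\psi+(1-\tau)\tfrac\varepsilon4\omega_1.$$
The move is a transfer if $\tau=1$ and a sale if $\tau=0$. Its *guards* are the actions $(\phi,j)$ and $(\psi,1)$, one for each learner. Let $g_i$ be the indicator vector of all actions of learner $i$ other than its guard. The payoff matrix is
$$Z=v_1\mathbf 1^\top-\mathbf 1v_2^\top+g_1\omega_2^\top-\omega_1g_2^\top.$$

**The dynamics.** We drop multiples of $\mathbf 1$ from each learner's payoff vector, which does not change (2). A plain move then gives $\dot y=v$. A guarded move gives
$$\dot y=v-\delta_2\omega_1-\delta_1\omega_2+\langle\omega_2,x_2\rangle g_1+\langle\omega_1,x_1\rangle g_2,$$
where $\delta_i=\langle g_i,x_i\rangle$ is the probability that learner $i$ does not play its guard. Guards are never ledger actions, so $s(g_i)=0$ and $|\langle\omega_i,x_i\rangle|\le\delta_i/2$. With $\delta=\delta_1+\delta_2$, we obtain
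$$\tfrac{d}{dt}s(y)=s(v)-\delta,\qquad \|\dot y^{\rm st}-v^{\rm st}\|_\infty\le\delta/2.\tag{5}$$

**Lemma 4.** If $(S_1,S_2)$ is accepting, the system is controllable.

*Proof.*

*Step 1: Spending credit.* Plain moves steer $y$ to $y'$ whenever
$$s(y')\le s(y)-\|y'^{\rm st}-y^{\rm st}\|_1.\tag{6}$$
Indeed, the first family in (4) adjusts the storage scores at a cost equal to the $\ell_1$ distance. Playing $e_a-\omega_1$ and $-e_a-\omega_1$ for equal times removes any surplus credit. The remaining difference is supported on the four ledger actions and lies in the kernel of $s$. The other velocities in (4) span that three-dimensional space and come with both signs.

*Step 2: Executing one guarded move.* Fix a storage vector $Y$, a guarded move with velocity $v$, and $T\ge0$. Suppose that for all $t\in[0,T]$, each guard has a maximal entry of $Y+tv^{\rm st}$ among its owner's storage actions, with ties allowed. We claim that for large $L$, every $y$ with $y^{\rm st}=LY$ can be steered to some $y'$ with
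$$y'^{\rm st}=L(Y+Tv^{\rm st}),\qquad s(y')\ge s(y)+LTs(v)-O(L^{2/3}),\tag{7}$$
uniformly in the initial ledger scores.

Put $\Gamma=L^{2/3}$, and let $\Omega$ bound the oscillation of both regularizers. Raise both guard scores by $2\Gamma$, at cost $4\Gamma$. Next use the moves $-(e_{i^+}+e_{i^-})$, which cost nothing, to lower the ledger scores. Since velocities are bounded, we can lower them enough that they stay at least $\Gamma$ below the guards for the next $LT$ units of time. Now play the guarded move for time $LT$.

Compare the storage scores with the path that has the same starting point and constant velocity $v^{\rm st}$. While their sup-norm distance is at most $\Gamma/2$, each guard leads by at least $\Gamma$. Lemma 1(a) then gives $\delta\le2\Omega/\Gamma$, and (5) bounds the distance by $T\Omega L^{1/3}$. For large $L$ this is less than $\Gamma/2$, so both bounds hold for the whole move. By (5), the credit lost through $\delta$ is at most $2T\Omega L^{1/3}$. Finally, remove the two offsets $2\Gamma$ and the accumulated error by Step 1, at cost $O(\Gamma)$. This proves (7).

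*Step 3: Moving a whole vector.* Let $p$ be ordered, put $p_{n+1}=0$, and fix an arc $\phi\to\psi$ and a bit $\tau$. Starting from storage $[p]_\phi$, follow the nominal velocities of the moves $(\phi\to\psi,j,\tau)$ for times $p_j-p_{j+1}$, in the order $j=1,\dots,n$.

During stage $j$, layer $\phi$ holds $(\xi,\dots,\xi,p_{j+1},\dots,p_n)$, where $\xi$ falls from $p_j$ to $p_{j+1}$. Layer $\psi$ holds an ordered vector, and all other layers hold zero. Both guards are therefore maximal, and Step 2 applies to each stage. Note that $\sum_j(p_j-p_{j+1})\chi_j=p$ and that the total time is $p_1$. Hence the controller can turn storage $L[p]_\phi$ into $L\tau[M_\psi p]_\psi$, with a change in credit of at least
$$(1-\tau)\tfrac\varepsilon4p_1L-O(L^{2/3}).$$

*Step 4: Earning credit.* Take $w$ and $\theta$ from Lemma 3(a), and fix $k$ with $\frac\varepsilon4\theta^k\alpha_1\ge2$. Let $y$ and $y'$ be arbitrary. From $y$, set the storage to $L[\alpha]_\phi$ for some layer $\phi$, at cost at most $L+\|y^{\rm st}\|_1$.

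Each layer has an outgoing arc for each letter. So Step 3 with $\tau=1$ can apply the word $w$ a total of $k$ times, leaving $L\theta^k\alpha$ in some layer. Sell this vector by Step 3 with $\tau=0$. The number of stages does not depend on $L$. The storage is now zero, and the credit is at least
$$s(y)-\|y^{\rm st}\|_1+L-O(L^{2/3}).$$
For large $L$, condition (6) allows us to finish at $y'$. ∎

For the converse we must account for all controls, including those that ignore the guards, interrupt a transfer, or split a vector between several arcs.

**Lemma 5.** If $(S_1,S_2)$ is not accepting, then $s(y)\le0$ at every state reachable from $y=0$.

*Proof.*

*Step 1: A potential.* Let $b_\phi(y)$ be the largest score in the five other layers owned by the owner of $\phi$. Define the *content* $\rho^\phi(y)\in\mathbb R^n_{\ge0}$ of layer $\phi$ by
$$\rho^\phi_l(y)=\Big(\max_{l'\ge l}y_{(\phi,l')}-b_\phi(y)\Big)^+.$$
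With $W$ from Lemma 3(b), put
$$U(y)=\max_{\phi\to\psi}W\big(\rho^\psi(y)+M_\psi\rho^\phi(y)\big),\qquad \Psi=s+\varepsilon U.$$
Each entry of $\rho^\phi$ is $2$-Lipschitz for the sup norm of the storage scores. The columns of $M_\psi$ sum to at most $2$, and $W$ is $2$-Lipschitz. Hence $U$ is Lipschitz for that norm with constant $2(2n+4n)=12n$. Since $U\ge0$ and $\Psi(0)=0$, it suffices to show that $\Psi$ never increases.

*Step 2: The effect of a move whose guards lead.* Consider the move $(\phi\to\psi,j,\tau)$ at a state $y$ where each guard has its owner's strictly largest score. We claim that for small $t\ge0$,
$$U(y+tv)\le U(y)-(1-\tau)t/4.\tag{8}$$

The guards still lead at $y+tv$, so all contents other than $\rho^\phi$ and $\rho^\psi$ vanish. No arc other than $\phi\to\psi$ meets both of these layers. By (3), an arc that meets only $\psi$ contributes at most $W(\rho^\psi)$, which is at most the contribution of $\phi\to\psi$. An arc that meets only $\phi$ contributes at most $W(\rho^\phi)$, with equality for arcs entering $\phi$. The remaining arcs contribute zero. So, along this short segment,
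$$U=\max\big\{W(\rho^\psi+M_\psi\rho^\phi),\ W(\rho^\phi)\big\}.\tag{9}$$

The numbers $b_\phi$ and $b_\psi$ do not change with $t$. For $l\le j$, the maximum that defines $\rho^\phi_l$ is attained at the guard, whose score falls by $t$ and stays above $b_\phi$. For $l>j$, none of the scores in that maximum changes. Therefore
$$\rho^\phi(y+tv)=\rho^\phi(y)-t\chi_j.$$
Because $M_\psi\chi_j$ is ordered, we also have
$$\rho^\psi(y+tv)\le\rho^\psi(y)+t\tau M_\psi\chi_j.$$
The argument of the first term in (9) thus falls entrywise by at least $(1-\tau)tM_\psi\chi_j$. Since $\|M_\psi\chi_j\|_1\ge\frac12$, inequality (3) shows that this term falls by at least $(1-\tau)t/4$. The second term falls by at least $t/2$. This proves (8).

*Step 3: Pure actions.* Along a trajectory, $\Psi$ is Lipschitz in time, so it is enough to bound its upper right derivative $D^+\Psi$. For the first family in (4), $D^+\Psi\le-1+12n\varepsilon<0$. The other plain moves change neither $s$ nor $U$.

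Consider a guarded move with $\delta<\frac12$. Each guard has probability greater than $\frac12$, so it leads strictly by Lemma 1(b). From (5), (8) and the Lipschitz bound,
$$D^+\Psi\le(1-\tau)\tfrac\varepsilon4-\delta+\varepsilon\Big(-\tfrac{1-\tau}4+6n\delta\Big)=-(1-6n\varepsilon)\delta\le0.$$
If instead $\delta\ge\frac12$, we use $\|v^{\rm st}\|_\infty\le2n$ to obtain
$$D^+\Psi\le\tfrac\varepsilon4-\delta+12n\varepsilon\big(2n+\tfrac\delta2\big)\le\tfrac18-\tfrac\delta2<0.$$

*Step 4: Mixed actions.* A mixed action gives a convex combination of the pure fields, which are smooth and bounded. By the Lie–Trotter product formula, its forward flow is a limit of compositions of their forward flows. Since $\Psi$ is continuous, it does not increase along this flow either. ∎

*Proof of Theorem 3.* The game is computable from $(S_1,S_2)$ and has rational payoffs and the stated dimensions. The differences of the velocities (4) span the whole score space. Mixing the moves $\pm(\omega_1-\omega_2)$ equally gives the zero field. This is property 1).

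If $(S_1,S_2)$ is accepting, Lemma 4 shows that (2) is controllable. Otherwise, consider the open set
$$\mathcal O=\{x\in\mathcal X^\circ:x_{1^+}>x_{1^-},\ x_{2^+}>x_{2^-}\}.$$
By Lemma 1(b), $Q(0)$ is the uniform profile, and $Q(y)\in\mathcal O$ implies $s(y)>0$. By Lemma 5, $\mathcal O$ cannot be entered from the uniform profile. This gives property 2) and shows that the system is controllable exactly when $(S_1,S_2)$ is accepting. Proposition 3 completes the proof. ∎

## VII. Examples

### A. A Chain of Matching Pennies Games

Take $N$ replicator learners, each with two actions and rate one, and a controller with two actions. Put
$$J=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad G_{i,i+1}=J,\qquad G_{i+1,i}=-J,\qquad B_1=cJ,$$
where $c>0$ and all other blocks are zero. Let $\zeta_i=y_{i1}-y_{i2}$ and $\xi_i=x_{i1}-x_{i2}=\tanh(\zeta_i/2)$, with $\xi_{N+1}=0$. Then
$$\dot\zeta_1=\xi_2+c(u_1-u_2),\qquad \dot\zeta_i=\xi_{i+1}-\xi_{i-1}\quad(2\le i\le N).$$

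The uniform profile is neutralizing. For $k<N$ we have $V_k=H_{[k+1]}$, which contains nonresonant vectors of full support. Thus (∗) holds, and the system is controllable for every $N$ and every $c>0$.

The multi-learner theorems of [1] do not apply here for any $N\ge2$. In a network game their control fields are constant in dual coordinates, so their rank condition reads $V_0=H$ and requires $m>\dim H$.

### B. The Role of the Hypotheses

*Steepness.* Take the chain with $N=2$, but use $h(x)=\frac12\|x\|^2$. On the interior, $\xi_i=\zeta_i$, and both conditions of Theorem 1 hold. If $\zeta_1=\frac12$ and $\zeta_2$ is close enough to $-1$, every trajectory reaches the boundary while $\zeta_1$ is still positive. Steering within $\mathcal X^\circ$, as required in [1], therefore fails.

*Zero-sum interactions.* Return to replicator learners with $N=2$ and $c=\frac12$, and change $G_{21}$ to $J$. Both conditions of Theorem 1 still hold. However, $\tanh1>\frac12$, so the region $\zeta_1,\zeta_2\ge2$ is forward invariant.

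*The exceptional sets in Theorem 2.* Let $G_{12}=G_{21}$ be the skew-symmetric Rock-Paper-Scissors matrix, and let $B_1=B_2=I_3$. The uniform profile is neutralizing and $V_1=H$. If the learners use the same regularizer, the diagonal $z_1=z_2$ is invariant, so the system is not controllable. By Theorem 2(b), it is controllable for almost every pair of weighted entropies.

## VIII. Conclusion and Further Discussions

For steep analytic regularizers, the one-learner criterion of [1] extends to zero-sum networks of any size. For weighted entropies it generically reduces to linear programming and linear algebra. When the controller selects the zero-sum game, controllability is undecidable already for two learners with steep symmetric regularizers. The gap in [1] between the exact one-learner result and the sufficient multi-learner conditions therefore cannot be closed by a computable criterion for all games.

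Our reduction uses payoffs that depend jointly on all three players, and it uses unbounded scores. It leaves open whether controllability is decidable for general-sum games with pairwise interactions, and for regularizers that are not steep when play must remain in the interior.
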